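\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof of the Statistical Limits\\ for Testing Correlation of Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp thresholds for testing whether two unlabelled $m$-uniform hypergraphs are correlated. The thresholds are due to Wu, Xu and Yu for $m=2$ and to Yuan and Shang for general $m$. One argument covers the Gaussian-Wigner model and the dense Erd\H{o}s-R\'enyi model, for every fixed $m\ge2$. We group the terms of the likelihood ratio by the set of correctly matched nodes, and bound a fractional moment of each group. This replaces the conditional second moment method. The impossibility proof needs no conditioning event, no concentration inequality and no Poisson comparison for cycle counts.
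\end{abstract}

\section{Introduction}

Graph matching asks for the hidden correspondence between the nodes of two related networks. It arises, for example, in object recognition (\cite{BBM05}) and in the de-anonymization of social networks (\cite{NS09}). A prior question is whether the networks are related at all. It was posed as a testing problem in \cite{BCLSS19}, and Wu, Xu and Yu \cite{WXY23} found its sharp threshold for Gaussian-Wigner graphs and dense Erd\H{o}s-R\'enyi graphs. Later work treats sparser graphs (\cite{DD22}), general edge weights (\cite{OPH24}), sampled subgraphs (\cite{HY26}) and unequal sampling probabilities (\cite{AH26}).

When an interaction can involve more than two nodes, the data form a hypergraph. Yuan and Shang \cite{YS22} extended the two sharp thresholds of \cite{WXY23} to $m$-uniform hypergraphs. This paper gives a simpler proof of both of their theorems, with the same hypotheses and conclusions.

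Fix $m\ge2$ and put $N=\binom nm$. A hyperedge $h$ is an $m$-element subset of $[n]=\{1,\dots,n\}$, and a weighted hypergraph is an array $A=(A_h)$ indexed by the $N$ hyperedges. The group $P_n$ of permutations of $[n]$ acts on hyperedges by $\pi h=\{\pi(i):i\in h\}$. Let $\mu$ be a law on $\mathbb R^2$ with both marginals equal to $\nu$. We observe two hypergraphs $A,B$ and test
\begin{equation}\label{hyp}
\begin{aligned}
H_0&:\ (A_h,B_h)\overset{i.i.d.}{\sim}\nu\otimes\nu,\\
H_1&:\ (A_h,B_{\pi h})\overset{i.i.d.}{\sim}\mu\quad\text{given an unobserved }\pi\sim\mathrm{Unif}(P_n).
\end{aligned}
\end{equation}
The two models are as follows.
\begin{itemize}
\item[] (I) {\bf Gaussian-Wigner hypergraph}: $\nu$ is standard normal, and $\mu$ is bivariate normal with correlation $\rho\in[0,1]$.
\item[] (II) {\bf Erd\H{o}s-R\'enyi hypergraph}: $\mu$ is the law of $(\xi\xi_1,\xi\xi_2)$, where $\xi\sim\mathrm{Bern}(p)$ and $\xi_1,\xi_2\sim\mathrm{Bern}(s)$ are independent. Thus $\nu=\mathrm{Bern}(ps)$, and the correlation is $\rho=\frac{s(1-p)}{1-ps}\le s$. We take $0<p<1$ and $0<s\le1$, as the hypotheses coincide otherwise.
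\end{itemize}
Write $P$ and $Q$ for the laws of $(A,B)$ under $H_0$ and $H_1$, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. We call the hypotheses \emph{distinguishable} if $\TV(P,Q)\to1$, and \emph{indistinguishable} if $\TV(P,Q)\to0$.

The difficulty lies in proving indistinguishability. Near the threshold, the second moment of the likelihood ratio diverges because of permutations that agree with $\pi$ on a large set $S$. The proofs in \cite{WXY23,YS22} therefore construct, for each model, an event that controls three statistics on every large $S$. They show that this event is likely and then estimate the second moment on it. In the Erd\H{o}s-R\'enyi case, \cite{YS22} defines the event through the Lambert function and treats five ranges of $|S|$. The recent proofs for graphs in \cite{HY26,AH26} also use a conditional second moment. Among them, \cite{HY26} controls the log-likelihood on all node sets directly, by Bennett's inequality and a union bound.

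We instead raise the total contribution of each large set $S$ to a power $\theta\in(0,1)$ that depends on $|S|$. Under $H_1$ this contribution is a product of two independent factors, so its moment factorizes. The threshold then follows from a moment bound for a single hyperedge (Proposition \ref{main}). All hyperedges not contained in $S$ are handled by one rough count (Lemma \ref{rest}), which also applies when $m=2$.

Several ingredients are borrowed. The test statistic and its analysis by a union bound, the orbit formula in Lemma \ref{orbit}, and the observation that fixed points are the obstruction all come from \cite{WXY23}. Splitting a sum and taking fractional moments of the pieces is an established technique in coding and channel resolvability (\cite{G65,H06}) and in disordered systems (\cite{DGLT09}). What we add is its application to fixed-point sets with a size-dependent exponent, together with the count in Lemma \ref{rest}.

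All limits are taken as $n\to\infty$ with $m$ fixed, and $\rho,p,s$ may depend on $n$. Logarithms are natural. Section 2 treats the Gaussian-Wigner model and contains the argument common to both models. Section 3 treats the Erd\H{o}s-R\'enyi model. Section 4 proves three standard facts used along the way.

\section{Gaussian-Wigner Hypergraph}

In this model, for $\rho<1$, the density of $\mu$ with respect to $\nu\otimes\nu$ is $\ell=\ell_\rho$, where
\begin{equation}\label{kerG}
\ell_a(x,y)=\frac1{\sqrt{1-a^2}}\exp\left\{\frac{2axy-a^2(x^2+y^2)}{2(1-a^2)}\right\}.
\end{equation}

\begin{Theorem}[Gaussian-Wigner hypergraph, \cite{WXY23,YS22}]\label{thmG}
Fix $m\ge2$. If
\[
\rho^2\ge\frac{2n\log n}{\binom nm},
\]
then the hypotheses in \eqref{hyp} are distinguishable. If, for some constant $\epsilon>0$,
\begin{equation}\label{lowG}
\rho^2<\frac{(1-\epsilon)2n\log n}{\binom nm},
\end{equation}
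then they are indistinguishable.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thmG}]
{\bf (Positive result).}
Let $T_\sigma=\sum_hA_hB_{\sigma h}$, and reject $H_0$ when $\max_{\sigma\in P_n}T_\sigma\ge t$. By the union bound and Markov's inequality, the probability of rejection under $H_0$ is at most $n!\,e^{-\lambda t}(\E_{\nu\otimes\nu}e^{\lambda XY})^N$ for any $\lambda>0$. Since $\log n!=n\log n-n+o(n)$, it is enough, in either model, to find $t$ and $\lambda>0$ such that
\begin{equation}\label{test}
\mathbb P_{H_1}(T_\pi<t)\to0
\qquad\text{and}\qquad
\lambda t-N\log\E_{\nu\otimes\nu}e^{\lambda XY}\ge n\log n-o(n).
\end{equation}

Take $\lambda=\sqrt{2n\log n/N}$ and $t=N\lambda-n^{1/4}\sqrt N$. Under $H_1$, the sum $T_\pi$ has mean $N\rho\ge N\lambda$ and variance $N(1+\rho^2)\le2N$. Chebyshev's inequality gives the first condition. The second holds because $\lambda\to0$, $N\lambda^4=O(\log^2n)$ and
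\[
\lambda t+\frac N2\log(1-\lambda^2)
=\frac{N\lambda^2}2-n^{1/4}\lambda\sqrt N-O(N\lambda^4)=n\log n-o(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmG}]
{\bf (Negative result).}
For $(X,Y)\sim\mu$, the variables $Z_\pm=(X\pm Y)/\sqrt{2(1\pm\rho)}$ are independent standard normals, and
\[
\log\ell(X,Y)=-\tfrac12\log(1-\rho^2)+\tfrac\rho2(Z_+^2-Z_-^2).
\]
Hence, for $0<\theta\le1$,
\[
\log\E_\mu\ell^\theta=-\frac\theta2\log(1-\rho^2)-\frac12\log(1-\theta^2\rho^2)
\le\frac{\theta(1+\theta)\rho^2}{2(1-\rho^2)}\le\theta e^\theta\frac{\rho^2}{2(1-\rho^2)}.
\]
By \eqref{lowG}, Proposition \ref{main} below applies with $K=e$ and $\delta=\epsilon/4$.
\end{proof}

We set up some notation before stating the proposition. In either model, let $\ell=d\mu/d(\nu\otimes\nu)$. The likelihood ratio is
\[
L=\frac{dQ}{dP}=\frac1{n!}\sum_{\sigma\in P_n}\prod_h\ell(A_h,B_{\sigma h}).
\]
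Relabelling the nodes of $B$ does not change $L$, so its law under $H_1$ can be computed with $\pi$ equal to the identity. \emph{From now on, $\E$ without a subscript refers to this law, under which the pairs $(A_h,B_h)$ are i.i.d.\ with law $\mu$.}

Let $F(\sigma)$ be the set of fixed points of $\sigma$, and let $c(\sigma)$ be its number of cycles, fixed points included. For $S\subset[n]$ and $\sigma\in P_n$, put
\[
W_S=\prod_{h\subset S}\ell(A_h,B_h),\qquad
R_\sigma=\prod_{h\not\subset F(\sigma)}\ell(A_h,B_{\sigma h}),\qquad
V_S=\frac1{n!}\sum_{\sigma:F(\sigma)=S}R_\sigma .
\]
Then
\begin{equation}\label{split}
L=\sum_{S\subset[n]}W_SV_S,\qquad\text{and for each $S$, the factors $W_S$ and $V_S$ are independent.}
\end{equation}
Indeed, if $F(\sigma)=S$, then $\sigma$ permutes the hyperedges not contained in $S$. So $V_S$ involves only the pairs $(A_h,B_h)$ with $h\not\subset S$.

\begin{Proposition}\label{main}
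In either model, suppose that $\rho^2\le n^{1-m+o(1)}$. Suppose also that there are a constant $\delta\in(0,1/3)$ and a sequence $1\le K=n^{o(1)}$ such that, for all large $n$,
\begin{equation}\label{moment}
N\log\E_\mu\ell^\theta\le(1-3\delta)\,\theta K^\theta\,n\log n\qquad\text{for all }0<\theta\le1 .
\end{equation}
Then $\TV(P,Q)\to0$.
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{main}]
All estimates below hold for large $n$, uniformly in $k$, $S$ and $\sigma$. Put
\[
k_0=en^{1-\delta},\qquad U=\sum_{|S|\le k_0}W_SV_S,\qquad f(x)=\frac x{1+x}.
\]
On $[0,\infty)$ the function $f$ is increasing, concave and subadditive. Lemma \ref{lecam}, \eqref{split} and Jensen's inequality give
\begin{equation}\label{reduce}
\TV(P,Q)^2\le2\,\E f(L)-1\le2f(\E U)-1+2\sum_{|S|>k_0}\E f(W_SV_S).
\end{equation}
As $f(1)=1/2$, it suffices to show that $\E U\le1+o(1)$ and that the last sum tends to zero. Since $\binom km\le N(k/n)^m\le N(k/n)^2$, condition \eqref{moment} implies
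\begin{equation}\label{W}
\log\E W_S^\theta\le(1-3\delta)\Big(\frac knK^\theta\Big)\theta k\log n,\qquad k=|S|,\quad0<\theta\le1.
\end{equation}
Lemma \ref{rest} below supplies the bound $\log\E R_\sigma\le c(\sigma)/\sqrt n$.

\emph{Small sets.} Suppose $\sigma$ has $k\le k_0$ fixed points. Use \eqref{W} with $\theta=1$, and note that $k\le c(\sigma)$. With $\eta=n^{-\delta/2}$, this gives
\[
\E W_{F(\sigma)}\,\E R_\sigma\le\exp\big\{c(\sigma)\big(en^{-\delta}K\log n+n^{-1/2}\big)\big\}\le(1+\eta)^{c(\sigma)}.
\]
Therefore, by Lemma \ref{cycles},
\[
\E U\le\frac1{n!}\sum_{\sigma\in P_n}(1+\eta)^{c(\sigma)}=\prod_{j=1}^n\Big(1+\frac\eta j\Big)\le e^{\eta(1+\log n)}=1+o(1).
\]

\emph{Large sets.} Let $|S|=k>k_0$. At most $(n-k)!$ permutations contribute to $V_S$. Also $k\ge\sqrt n$ and $n!/(n-k)!=k!\binom nk\ge(n/e)^k$. Hence
\[
\E V_S\le e^{\sqrt n}\,\frac{(n-k)!}{n!}\le\Big(\frac{e^2}n\Big)^k .
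\]
Choose the exponent $\theta$ by
\[
n^{\delta\theta}=\frac{en}k .
\]
Then $0<\theta<1$, because $k_0<k\le n$. Write $K=n^{\delta\gamma}$, where $0\le\gamma\to0$. We have
\[
\frac knK^\theta=\frac kn\Big(\frac{en}k\Big)^\gamma\le e^\gamma .
\]
Now $f(x)\le\min(1,x)\le x^\theta$. Independence, Jensen's inequality and \eqref{W} yield
\[
\E f(W_SV_S)\le\E W_S^\theta\,(\E V_S)^\theta
\le\Big(n^{(1-3\delta)e^\gamma}\,\frac{e^2}n\Big)^{\theta k}
\le n^{-2\delta\theta k}=\Big(\frac k{en}\Big)^{2k}.
\]
There are at most $(en/k)^k$ sets of size $k$. So the last sum in \eqref{reduce} is at most
\[
\sum_{k_0<k\le n}\Big(\frac k{en}\Big)^k\le\sum_{k>k_0}e^{-k}=o(1).\qedhere
\]
\end{proof}

\begin{Lemma}\label{rest}
In either model, suppose that $\rho^2\le n^{1-m+o(1)}$. Then, for all large $n$, every $\sigma\in P_n$ satisfies $\log\E R_\sigma\le c(\sigma)/\sqrt n$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{rest}]
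Split the hyperedges $h\not\subset F(\sigma)$ into orbits under $\sigma$. Different orbits give independent factors of $R_\sigma$. By Lemma \ref{orbit}, the factor of an orbit of length $r$ has mean at most $\exp(2\rho^{2r})$ once $\rho^2\le1/2$. Write $c=c(\sigma)\ge1$.

A hyperedge in an orbit of length one is a union of cycles of $\sigma$. Since it is not contained in $F(\sigma)$, one of these cycles has at least two nodes. So there are at most $cn^{m-2}$ such hyperedges. A hyperedge in an orbit of length two contains one of the at most $2c$ cycles of $\sigma^2$, so there are at most $2cn^{m-1}$ of them. The remaining orbits number at most $n^m$. Thus
\[
\log\E R_\sigma\le2\big(cn^{m-2}\rho^2+2cn^{m-1}\rho^4+n^m\rho^6\big)
\le c\,n^{o(1)}\big(n^{-1}+n^{1-m}+n^{3-2m}\big).
\]
For every $m\ge2$ the right side is $c\,n^{-1+o(1)}$, where the $o(1)$ does not depend on $\sigma$.
\end{proof}

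\section{Erd\H{o}s-R\'enyi Hypergraph}

Put $q=ps$. A law on $\{0,1\}^2$ is determined by its marginals and its correlation. So the density of $\mu$ with respect to $\nu\otimes\nu$ is now $\ell=\ell_\rho$, where
\begin{equation}\label{kerB}
\ell_a(x,y)=1+a\,\frac{(x-q)(y-q)}{q(1-q)}.
\end{equation}
In particular, $\ell(1,1)=1/p$. We abbreviate $d_p=\log\frac1p-1+p>0$.

\begin{Theorem}[Erd\H{o}s-R\'enyi hypergraph, \cite{WXY23,YS22}]\label{thmB}
Fix $m\ge2$. If
\[
s^2\ge\frac{n\log n}{\binom nm\left(\log\frac1p-1+p\right)p},
\]
then the hypotheses in \eqref{hyp} are distinguishable. If $p$ is bounded away from one, $\log\frac1p=o(\log n)$ and, for some constant $\epsilon>0$,
\begin{equation}\label{lowB}
s^2<\frac{(1-\epsilon)n\log n}{\binom nm\left(\log\frac1p-1+p\right)p},
\end{equation}
then they are indistinguishable.
\end{Theorem}

The two parts reduce to checking \eqref{test} and \eqref{moment}.

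\begin{proof}[Proof of Theorem \ref{thmB}]
{\bf (Positive result).}
Put $M=Nps^2$ and $J=Md_p$, so that $J\ge n\log n$. Take $\lambda=\log\frac1p$ and $t=M-n^{1/4}\sqrt M$. Under $H_1$, the sum $T_\pi$ is binomial with mean $M$, so Chebyshev's inequality gives the first condition in \eqref{test}. For the second,
\begin{equation}\label{expB}
\lambda t-N\log\Big(1+p^2s^2\Big(\frac1p-1\Big)\Big)\ge\lambda t-M(1-p)=J-n^{1/4}\lambda\sqrt M .
\end{equation}
From $1\le J\le Np\lambda\le N\sqrt p$ we get $\lambda=O(\log n)$. Moreover $\lambda^2\le(2+\lambda)d_p$. To see this, note that the difference of the two sides is $\lambda-2+(2+\lambda)e^{-\lambda}$, which vanishes at $0$ and has derivative $1-(1+\lambda)e^{-\lambda}\ge0$. Hence
\[
\lambda\sqrt M\le\sqrt{(2+\lambda)J}=O(n^{-1/2})\,J .
\]
The right side of \eqref{expB} is therefore $(1-O(n^{-1/4}))J\ge n\log n-o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
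{\bf (Negative result).}
Here $d_p$ is bounded away from zero and $p=n^{-o(1)}$, so \eqref{lowB} gives $\rho^2\le s^2\le n^{1-m+o(1)}$. For large $n$ we have $\rho<1$ and $q\le1/2$, and then \eqref{kerB} shows that $0<\ell\le\ell(1,1)=1/p$.

Let $\phi(x)=x\log x-x+1$. For $0<\theta\le1$ and $0<x\le1/p$,
\begin{equation}\label{convex}
x^{1+\theta}-1-(1+\theta)(x-1)\le\theta(1+\theta)p^{-\theta}\phi(x).
\end{equation}
Indeed, both sides and their first derivatives vanish at $x=1$, and the second derivatives are ordered because $x^{\theta-1}\le p^{-\theta}/x$. Put $x=\ell$ in \eqref{convex} and integrate against $\nu\otimes\nu$ to obtain
\[
\log\E_\mu\ell^\theta\le\E_{\nu\otimes\nu}\ell^{1+\theta}-1\le\theta\,(e/p)^\theta\,\E_{\nu\otimes\nu}\phi(\ell).
\]
The point $(1,1)$ contributes $q^2\phi(1/p)=ps^2d_p$ to the last expectation. Since $\phi(x)\le(x-1)^2$, the other three points contribute at most $2q(1-q)\rho^2+q^2\rho^2\le2ps^3$. Thus
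\[
\E_{\nu\otimes\nu}\phi(\ell)\le ps^2(d_p+2s)=(1+o(1))\,ps^2d_p .
\]
By \eqref{lowB}, Proposition \ref{main} applies with $K=e/p$ and $\delta=\epsilon/4$.
\end{proof}

Inequality \eqref{convex} bounds the moments of $\ell$ in terms of its maximum and the mutual information $\E_{\nu\otimes\nu}\phi(\ell)$. A bound of the same kind for the variance of $\log\ell$, parallel to the inequality $\lambda^2\le(2+\lambda)d_p$ above, is used in \cite{HY26}.

\section{Additional Lemmas}

The three facts below are known, and we include their proofs for completeness. The first is the usual bound on total variation by Le Cam's distance (\cite{LC86}), written as an expectation under $Q$.

\begin{Lemma}\label{lecam}
If $L=dQ/dP$, then $\TV(P,Q)^2\le2\,\E_Q\frac L{1+L}-1$.
\end{Lemma}

\begin{proof}
We have $\E_PL=1$ and $\frac{(L-1)^2}{1+L}=\frac{4L^2}{1+L}+1-3L$. By the Cauchy-Schwarz inequality,
\[
4\,\TV(P,Q)^2=\big(\E_P|L-1|\big)^2\le\E_P(1+L)\;\E_P\frac{(L-1)^2}{1+L}=2\Big(4\,\E_Q\frac L{1+L}-2\Big).\qedhere
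\]
\end{proof}

The second is the orbit formula of \cite{WXY23}.

\begin{Lemma}\label{orbit}
Let $\rho<1$, let $(X_i,Y_i)$, $1\le i\le r$, be i.i.d.\ with law $\mu$, and put $Y_{r+1}=Y_1$. The mean of $\prod_{i=1}^r\ell(X_i,Y_{i+1})$ is $(1-\rho^{2r})^{-1}$ in the Gaussian-Wigner model and $1+\rho^{2r}$ in the Erd\H{o}s-R\'enyi model.
\end{Lemma}

\begin{proof}
In both models $\ell_a$ is symmetric, and $\int\ell_a(x,y)\ell_b(y,z)\,\nu(dy)=\ell_{ab}(x,z)$. For \eqref{kerG} this holds because $\ell_a(x,y)\nu(dy)$ is the normal law with mean $ax$ and variance $1-a^2$. For \eqref{kerB} it follows by expanding the product. Integrating out every variable but $y_1=y_{r+1}$, we find that the mean equals
\[
\int\prod_{i=1}^r\ell_\rho(y_i,x_i)\,\ell_\rho(x_i,y_{i+1})\,d\nu^{\otimes2r}=\int\ell_{\rho^{2r}}(y,y)\,\nu(dy).
\]
For \eqref{kerG}, $\ell_a(y,y)=(1-a^2)^{-1/2}e^{ay^2/(1+a)}$ has integral $(1-a)^{-1}$. For \eqref{kerB}, the integral of $\ell_a(y,y)$ is $1+a$.
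\end{proof}

The third is the classical generating function for the number of cycles of a permutation.

\begin{Lemma}\label{cycles}
For every real $z$, we have $\sum_{\sigma\in P_n}z^{c(\sigma)}=z(z+1)\cdots(z+n-1)$.
\end{Lemma}

\begin{proof}
Insert the nodes $1,\dots,n$ in order. Node $j$ either starts a new cycle, or is placed directly after one of the $j-1$ earlier nodes in that node's cycle.
\end{proof}

\end{document}
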